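# NON-PARAMETRIC ESTIMATION FOR THE $M/G/\infty$ QUEUE FROM IDLE AND BUSY PERIODS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bingham and Pitts (1999, *Ann. Inst. Statist. Math.*, **51**, 71–97) estimate the service-time law $G$ of an $M/G/\infty$ queue, and its integrated tail $H$, from independent samples of idle and busy periods. Their functional central limit theorem assumes a busy-period moment of order greater than four. We give a short proof of this theorem, and of the accompanying consistency and bootstrap theorems, based on one convolution identity. A finite mean service time suffices for consistency and for all the results on $G$. For the central limit theorem for their estimator of $H$ on the whole half-line, finite busy-period variance is necessary and sufficient; it also suffices for the bootstrap.

*Key words and phrases*: Infinite-server queue, busy period, resolvent, empirical process, bootstrap.

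## 1. Introduction

Customers reach an infinite-server queue in a Poisson stream of rate $\lambda>0$. Their service times are independent and positive, with law $G$ and mean $\alpha$; we assume throughout that $\alpha<\infty$. An observer who sees only whether the system is empty records $n$ idle periods and $n$ busy periods. From these *indicator data*, Bingham and Pitts (1999) construct estimators of $G$ and of $H(t):=\int_0^t(1-G(x))dx$. Their Theorems 6.1–6.3 establish, in the supremum norm on $[0,\infty)$:

I. *Strong consistency*, when the busy period has finite variance;

II. *A functional central limit theorem*, their main result, when the busy period has a finite moment of some order greater than four;

III. *Validity of bootstrap confidence bands*, under the same condition as II.

Their proof follows the functional approach of Grübel and Pitts (1993). It represents a general renewal density by inversion in a Banach algebra. It then proves continuity and differentiability of the successive maps involved, using weighted function spaces, in ten lemmas and propositions.

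We prove I–III for the same estimators, under weaker hypotheses, from two observations. First, the probability $p(t)$ that an initially empty system is empty at time $t$ solves a convolution equation whose resolvent is $-p'$. For the queue $p=e^{-\lambda H}$ is decreasing, so the resolvent is non-negative and has mass less than one. No inversion theorem is therefore needed, and an exact identity bounds the linearization error at once. Secondly, the integrated error enters the estimator of $G$ only after multiplication by $1-G(t)\le\alpha/t$. So no weights are needed, and for $G$ the ordinary Donsker theorem is enough.

The tools are classical. The transform formula for $p$ belongs to the theory of regenerative phenomena of Kingman (1972); for the queue, see Hall (1988), Theorem 2.2. Perturbing a kernel with integrable resolvent is a standard device for Volterra equations; see Gripenberg *et al.* (1990). Related linearizations of the empirical renewal function appear in Grübel and Pitts (1993) and Harel *et al.* (1995), and Politis and Pitts (2000) treat renewal-type equations. Our contribution is to combine these tools with the two observations above. For later work on the queue, see Hall and Park (2004) on the service-time density, Goldenshluger (2016) on count data, and the survey of Asanjarani *et al.* (2021). We know of no earlier proof of I–III other than the original one.

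Section 2 sets up the functionals. The results are stated in Section 3 (Theorems 3.1–3.3, corresponding to I–III) and proved in Section 4. We use no result of Bingham and Pitts (1999), and we do not consider their separate results on count data.

## 2. Theoretical preliminaries

All functions are defined on $[0,\infty)$, and $\|\cdot\|_\infty$, $\|\cdot\|_1$ are the supremum and $L^1$ norms. Let $D_\infty$ be the space of right-continuous functions with left limits and a finite limit at infinity, normed by $\|\cdot\|_\infty$. For a distribution function $F$ put $\bar F:=1-F$. Write

$$f*g(t):=\int_0^t f(t-x)g(x)dx,\qquad f\star F(t):=\int_{[0,t]}f(t-x)dF(x),\qquad Jf(t):=\int_0^tf(x)dx,$$

and $\tilde f(s):=\int_0^\infty e^{-st}f(t)dt$ for $s>0$.

Call $(\lambda,C)$ *admissible* if $\lambda>0$ and $C$ is a distribution function on $(0,\infty)$ with finite mean $m$. Such a pair need not come from a queue. It does define a process that starts idle and alternates between independent idle periods, exponential with rate $\lambda$, and busy periods with law $C$. Let $U$ be the renewal function of the idle-busy cycles, including the unit mass at zero. The probability of being idle at time $t$ is

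$$p(t)=\int_{[0,t]}e^{-\lambda(t-x)}dU(x).\tag{2.1}$$

Thus $e^{-\lambda t}\le p(t)\le1$. The cycle length has a density, so $p$ is continuous, and the key renewal theorem (Feller (1971), XI.1) gives

$$p(\infty)=\frac{\int_0^\infty e^{-\lambda t}dt}{\lambda^{-1}+m}=\frac1{1+\lambda m}.\tag{2.2}$$

Hence the functionals

$$\Phi(\lambda,C):=-\frac1\lambda\log p,\qquad \Psi(\lambda,C):=\frac{p\star C}{p}$$

take values in $D_\infty$. They are those of Bingham and Pitts: in their notation $e_\lambda\star U=\lambda p$, and $u=\lambda\,p\star C$ is the right-continuous version of the renewal density.

We shall work with the bounded right-continuous functions

$$k:=\lambda\bar C,\qquad r:=\lambda(p-p\star C),$$

in terms of which $1-\Psi(\lambda,C)=r/(\lambda p)$.

PROPOSITION 2.1. (i) *For every admissible pair,*

$$1-\tilde r=\frac1{1+\tilde k},\qquad p=1-Jr.\tag{2.3}$$

(ii) *If $C$ is the busy-period law of the queue, then $(\lambda,C)$ is admissible, $\Phi(\lambda,C)=H$, $\Psi(\lambda,C)=G$, and*

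$$p\ge p(\infty)=e^{-\lambda\alpha},\qquad r=\lambda\bar Gp\ge0,\qquad \|r\|_1=1-e^{-\lambda\alpha}.\tag{2.4}$$

PROOF. (i) The Laplace–Stieltjes transform of $C$ is $1-s\tilde k/\lambda$, so that of the cycle length is $(\lambda-s\tilde k)/(\lambda+s)$. By (2.1) and the definition of $r$,

$$\tilde p=\frac1{\lambda+s}\Big(1-\frac{\lambda-s\tilde k}{\lambda+s}\Big)^{-1}=\frac1{s(1+\tilde k)},\qquad \tilde r=s\tilde k\tilde p=\frac{\tilde k}{1+\tilde k}.$$

So $1-\tilde r=1/(1+\tilde k)=s\tilde p$, and (2.3) follows by uniqueness of Laplace transforms.

(ii) If the queue starts empty, the number present at time $t$ is Poisson with mean $\lambda H(t)$. Hence $p=e^{-\lambda H}$. The calculation of $\tilde p$ does not require $C$ to be proper or to have finite mean, and letting $s\downarrow0$ in $s\tilde p$ gives $1+\lambda\|\bar C\|_1=e^{\lambda\alpha}$. Thus the pair is admissible. Taking right derivatives in $p=1-Jr$ gives $r=\lambda\bar Gp$ everywhere, and the other assertions follow. □

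From now on $\lambda,C,m,p,k,r$ refer to the queue. Define

$$Af:=f-r*f.$$

This operator commutes with $J$. By (2.4) it has norm at most $2$ on both $L^1$ and $D_\infty$. For $f\in D_\infty$, dominated convergence gives $Af(\infty)=e^{-\lambda\alpha}f(\infty)$.

## 3. Indicator data: results

The data are idle periods $X_1,\dots,X_n$, exponential with rate $\lambda$, and busy periods $Y_1,\dots,Y_n$ with law $C$, all independent. Let $\lambda_n:=n/\sum_1^nX_i$, and let $C_n$ be the empirical distribution function of the $Y_i$. The estimators are

$$H_n:=\Phi(\lambda_n,C_n),\qquad G_n:=\Psi(\lambda_n,C_n).$$

THEOREM 3.1. *If $\alpha<\infty$, then $\|H_n-H\|_\infty\to0$ and $\|G_n-G\|_\infty\to0$ almost surely.*

To describe the limit laws, let $N$ be standard normal, let $B$ be an independent Brownian bridge, and put $W:=B\circ C$ and $V:=A^2(N\bar C+W)$. Define centred Gaussian processes on $[0,\infty)$ by

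$$Z_H:=\frac{JV}p-NH,\qquad Z_G:=N\bar G-\frac{V+\lambda\bar G\,JV}{p}.\tag{3.1}$$

Convergence in distribution, written $\to_d$, is as in van der Vaart (1998), Chapter 18. The estimators are measurable for the open-ball $\sigma$-field, so this implies convergence in the sense used by Bingham and Pitts.

THEOREM 3.2. *Let $\alpha<\infty$.*

(i) *If $EY_1^2<\infty$, then $\sqrt n(H_n-H)\to_dZ_H$ in $D_\infty$. Conversely, if $\sqrt n\|H_n-H\|_\infty$ is bounded in probability, then $EY_1^2<\infty$.*

(ii) *With no further condition, $\sqrt n(G_n-G)\to_dZ_G$ in $D_\infty$.*

For the bootstrap, given the data, draw $n$ busy periods from $C_n$ and $n$ idle periods from the exponential law of rate $\lambda_n$, all independently. A dagger marks a quantity computed from this resample. Let $q_{H,n}(\beta)$ and $q_{G,n}(\beta)$ be the $\beta$-quantiles of the conditional laws of $\sqrt n\|H_n^\dagger-H_n\|_\infty$ and $\sqrt n\|G_n^\dagger-G_n\|_\infty$.

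THEOREM 3.3. *Let $\alpha<\infty$ and $0<\beta<1$.*

(i) *If $EY_1^2<\infty$, then $P(\sqrt n\|H_n-H\|_\infty\le q_{H,n}(\beta))\to\beta$.*

(ii) *With no further condition, $P(\sqrt n\|G_n-G\|_\infty\le q_{G,n}(\beta))\to\beta$.*

*Moment conditions.* Theorems 3.1–3.3 contain Theorems 6.1–6.3 of Bingham and Pitts (1999). The condition $EY_1^2<\infty$ is equivalent to finite service-time variance (Hall (1988), Theorem 2.2), although we shall not use this.

Bingham and Pitts suggest that their moment condition might be unnecessary on compact intervals. For $H$ this is so. By (2.3), $H_n-H=-J(G_n-G)$, so Theorem 3.2(ii) gives $\sqrt n(H_n-H)\to_dZ_H$ in the supremum norm on every $[0,T]$, assuming only $\alpha<\infty$.

## 4. Indicator data: proofs

### 4.1 *Preliminaries*

This subsection is deterministic. Let $(\lambda_1,C_1)$ be any admissible pair, with associated functions $p_1,k_1,r_1$, and put $H_1:=\Phi(\lambda_1,C_1)$ and $G_1:=\Psi(\lambda_1,C_1)$. (Here the subscript is a label, not a sample size.) Write

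$$\Delta:=k_1-k,\qquad\rho:=r_1-r.$$

Both $\rho$ and $J\rho=p-p_1$ are bounded.

LEMMA 4.1. *If $\|\Delta\|_1\le1/4$, then*

$$\|\rho-A^2\Delta\|_\infty\le16\|\Delta\|_1\|\Delta\|_\infty,\qquad \|J\rho-A^2J\Delta\|_\infty\le16\|\Delta\|_1\|J\Delta\|_\infty.$$

PROOF. By (2.3),

$$\tilde\rho=\frac1{1+\tilde k}-\frac1{1+\tilde k_1}=(1-\tilde r)(1-\tilde r_1)\tilde\Delta=(1-\tilde r)^2\tilde\Delta-\tilde\rho\,(1-\tilde r)\tilde\Delta.$$

Bounded right-continuous functions are determined by their transforms, so

$$\rho=A^2\Delta-\rho*A\Delta.\tag{4.1}$$

Now $\|A\Delta\|_1\le2\|\Delta\|_1\le\frac12$. Hence $\|\rho\|_\infty\le4\|\Delta\|_\infty+\frac12\|\rho\|_\infty$, that is, $\|\rho\|_\infty\le8\|\Delta\|_\infty$. Using this to bound the last term of (4.1) gives the first inequality. Applying $J$ to (4.1) gives $J\rho=A^2J\Delta-(J\rho)*A\Delta$, and the same argument gives the second. □

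Markov's inequality $t\bar G(t)\le\alpha$ shows that

$$\|\bar G\,Jf\|_\infty\le\alpha\|f\|_\infty.\tag{4.2}$$

Also $t\bar G(t)\to0$, so $\bar G\,Jf\in D_\infty$ for $f\in D_\infty$. We may therefore define bounded linear maps $\mathbb R\times D_\infty\to D_\infty$ by

$$L_H(\nu,f):=\frac{A^2(\nu J\bar C+f)}p-\nu H,$$

$$L_G(\nu,f):=\nu\bar G-\frac{v+\lambda\bar G\,Jv}p,\qquad\text{where }v:=A^2(\nu\bar C+f).$$

All three theorems rest on the next estimate.

PROPOSITION 4.2. *Put $\nu:=\lambda_1/\lambda-1$, $d:=\bar C_1-\bar C$ and $\epsilon:=|\nu|+\|d\|_1$. There are $c,\epsilon_0>0$, depending only on $\lambda$ and $\alpha$, such that for $\epsilon\le\epsilon_0$,*

$$\|H_1-H-L_H(\nu,Jd)\|_\infty\le c\,\epsilon\,(|\nu|+\|Jd\|_\infty),\tag{4.3}$$

$$\|G_1-G-L_G(\nu,d)\|_\infty\le c\,\epsilon\,(|\nu|+\|d\|_\infty).\tag{4.4}$$

PROOF. Write $a:=|\nu|+\|d\|_\infty$ and $b:=|\nu|+\|Jd\|_\infty$, so that $b\le\epsilon$. The $O$-terms below hold for small $\epsilon$, uniformly on $[0,\infty)$, with constants depending only on $\lambda$ and $\alpha$. Note that these two parameters determine $m=\|\bar C\|_1$.

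Since $\Delta=\lambda(\nu\bar C+d+\nu d)$, we have $\|\Delta\|_1=O(\epsilon)$, $\Delta=O(a)$ and $J\Delta=O(b)$. Put $v:=A^2(\nu\bar C+d)$, so that $v=O(a)$ and $Jv=A^2(\nu J\bar C+Jd)=O(b)$. Lemma 4.1 gives

$$\rho=\lambda v+O(\epsilon a),\qquad J\rho=\lambda Jv+O(\epsilon b).\tag{4.5}$$

In particular $p_1=p-J\rho=p+O(\epsilon)$. As $p\ge e^{-\lambda\alpha}$, it follows that

$$\frac1{\lambda_1p_1}=\frac1{\lambda p}+O(\epsilon).\tag{4.6}$$

Substitute $p_1=p(1-J\rho/p)$ in $H_1=-\lambda_1^{-1}\log p_1$, and $r_1=\lambda\bar G(p_1+J\rho)+\rho$ in $G_1=1-r_1/(\lambda_1p_1)$. This gives the exact formulae

$$H_1-H=-\frac1{\lambda_1}\log\Big(1-\frac{J\rho}p\Big)-\frac\nu{1+\nu}H,\qquad G_1-G=\frac\nu{1+\nu}\bar G-\frac{\rho+\lambda\bar G\,J\rho}{\lambda_1p_1}.$$

In both, $\nu/(1+\nu)=\nu+O(\nu^2)$. By (4.5) and $-\log(1-x)=x+O(x^2)$, the first equals $Jv/p-\nu H+O(\epsilon b)$, which is (4.3). For the second, apply (4.2) to $f=\rho-\lambda v$ and to $f=v$ to obtain

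$$\rho+\lambda\bar G\,J\rho=\lambda(v+\lambda\bar G\,Jv)+O(\epsilon a),\qquad v+\lambda\bar G\,Jv=O(a).$$

With (4.6), this gives (4.4). □

### 4.2 *Proof of Theorem 3.1*

Put $\nu_n:=\lambda_n/\lambda-1$, $d_n:=\bar C_n-\bar C$, $\epsilon_n:=|\nu_n|+\|d_n\|_1$ and $m_n:=n^{-1}\sum_1^nY_i$. By the strong law and the Glivenko–Cantelli theorem, almost surely $\nu_n\to0$, $m_n\to m$ and $\|d_n\|_\infty\to0$. The negative part $d_n^-$ is dominated by the integrable function $\bar C$. So, as in Scheffé's lemma,

$$\|d_n\|_1=m_n-m+2\int_0^\infty d_n^-(t)dt\to0.$$

Thus $\epsilon_n\to0$ and $\|Jd_n\|_\infty\to0$ almost surely. Now apply Proposition 4.2 to $(\lambda_n,C_n)$, and use the boundedness of $L_H$ and $L_G$. □

### 4.3 *Proof of Theorem 3.2*

By the central limit theorem for the $X_i$, Donsker's theorem for the $Y_i$, and independence,

$$\sqrt n(\nu_n,d_n)\to_d(N,W)\quad\text{in }\mathbb R\times D_\infty.\tag{4.7}$$

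Since $\epsilon_n\to0$, (4.4) gives

$$\sqrt n(G_n-G)=L_G(\sqrt n\,\nu_n,\sqrt n\,d_n)+o_P(1)\to_dL_G(N,W)=Z_G.$$

This proves (ii).

For (i) we use the bracketing central limit theorem (Ossiander (1987); van der Vaart (1998), Theorem 19.5) in the following form. Suppose that, as $\eta\downarrow0$, a class of measurable functions can be covered by $O(\eta^{-2})$ brackets $\{f:l\le f\le u\}$ with $l,u\in L^2(C)$ and $\int(u-l)^2dC\le\eta^2$. Then the class is *Donsker*: the process $f\mapsto\sqrt n\int f\,d(C_n-C)$ converges in distribution, in the supremum norm, to a tight centred Gaussian process.

Now $\sqrt n\,Jd_n$ is this process for the functions $y\mapsto y\wedge t$, $0\le t\le\infty$. These increase with $t$, and for $s\le t$,

$$E(Y_1\wedge t-Y_1\wedge s)^2\le M(t)-M(s),\qquad M(t):=E(Y_1\wedge t)^2.$$

If $EY_1^2<\infty$, then $M$ is bounded and continuous on $[0,\infty]$. Cutting its range into steps of length at most $\eta^2$ provides the brackets. The limit lies in the closed subspace $D_\infty$, and by (4.7) it has the law of $JW$ on every compact interval. Hence $JW\in D_\infty$ almost surely, and by independence

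$$\sqrt n(\nu_n,Jd_n)\to_d(N,JW)\quad\text{in }\mathbb R\times D_\infty.\tag{4.8}$$

As before, (4.3) gives $\sqrt n(H_n-H)\to_dL_H(N,JW)=Z_H$. This completes the proof of the central limit theorem of Bingham and Pitts.

For the converse, suppose that $\sqrt n\|H_n-H\|_\infty$ is bounded in probability. By (2.2),

$$m_n=(e^{\lambda_nH_n(\infty)}-1)/\lambda_n,\qquad m=(e^{\lambda H(\infty)}-1)/\lambda,$$

so $\sqrt n(m_n-m)$ is tight. Its characteristic functions are then equicontinuous at zero. Put $\phi(t):=|Ee^{itY_1}|^2=E\cos t(Y_1-Y_2)$. There is thus a $\theta>0$ with $\phi(\theta/\sqrt n)^n\ge\frac12$ for all $n$, whence $n(1-\phi(\theta/\sqrt n))\le\log2$. Fatou's lemma gives $\frac12\theta^2E(Y_1-Y_2)^2\le\log2$, and so $EY_1^2<\infty$. □

### 4.4 *Proof of Theorem 3.3*

We first check that the limit laws have no atoms.

LEMMA 4.3. *The distribution function of $\|Z_G\|_\infty$ is continuous. If $EY_1^2<\infty$, so is that of $\|Z_H\|_\infty$.*

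PROOF. Let $Z$ be either process, and $S$ the distribution function of $\|Z\|_\infty$. Tsirel'son (1975) shows that the law of the almost surely finite supremum of a separable centred Gaussian process can have an atom only at the left endpoint of its support. We apply this to $\{\pm Z(t):t\ge0\text{ rational}\}$.

The left endpoint is zero. Indeed, $Z$ is tight, so for each $x>0$ some ball of radius $x$ has positive probability. If $Z'$ is an independent copy, then $(Z-Z')/\sqrt2$ has the law of $Z$, and so $S(\sqrt2x)>0$.

To exclude an atom at zero, it is enough to find $t$ with $\operatorname{var}Z(t)>0$. As $t\to\infty$, the coefficient of $N$ in $Z_H(t)$ is

$$\frac{A^2J\bar C(t)}{p(t)}-H(t)\to e^{-\lambda\alpha}m-\alpha=\frac{1-e^{-\lambda\alpha}}\lambda-\alpha<0.$$

Since $N$ and $W$ are independent, $\operatorname{var}Z_H(t)>0$ for large finite $t$, whether or not $EY_1^2<\infty$. Differentiating $Z_H$ in (3.1) shows that $Z_H=-JZ_G$. So the right-continuous process $Z_G$ cannot have zero variance everywhere either. □

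We also use the theorem of Giné and Zinn (1990); see van der Vaart (1998), Theorem 23.7. For a Donsker class with square-integrable envelope, and almost every data sequence, the process $f\mapsto\sqrt n\int f\,d(C_n^\dagger-C_n)$ has conditionally the same limit law as the empirical process.

Consider (ii). Put $\nu_n^\dagger:=\lambda_n^\dagger/\lambda-1$, $d_n^\dagger:=\bar C_n^\dagger-\bar C$ and

$$\xi_n:=\sqrt n(\nu_n^\dagger-\nu_n,\ d_n^\dagger-d_n).$$

Here $\nu_n^\dagger-\nu_n=(\lambda_n/\lambda)(\lambda_n^\dagger/\lambda_n-1)$. Given the data, the last factor has the unconditional law of $\nu_n$ and is independent of $d_n^\dagger$. Applying the Giné–Zinn theorem to the indicators of half-lines, we find that $\xi_n\to_d(N,W)$ conditionally, for almost every data sequence. In particular $\xi_n$ is unconditionally bounded in probability, and by (4.7) so is $\sqrt n(\nu_n^\dagger,d_n^\dagger)$.

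Next, $E|d_n^\dagger(t)|\le\min\{n^{-1/2},2\bar C(t)\}$, by the binomial variance bound at each stage of sampling and because $E\bar C_n^\dagger(t)=\bar C(t)$. Dominated convergence gives $E\|d_n^\dagger\|_1\to0$, so $|\nu_n^\dagger|+\|d_n^\dagger\|_1\to0$ in probability. Apply (4.4) to $(\lambda_n^\dagger,C_n^\dagger)$ and to $(\lambda_n,C_n)$, and subtract:

$$\sqrt n(G_n^\dagger-G_n)=L_G\xi_n+o_P(1).$$

By Markov's inequality, the conditional probability that the remainder exceeds any fixed positive level tends to zero in probability. Let $S_n$ be the conditional distribution function of $\sqrt n\|G_n^\dagger-G_n\|_\infty$, and $S$ the distribution function of $\|Z_G\|_\infty$. Since $S$ is continuous, $S_n(x)\to S(x)$ in probability for every $x$.

For $0<\eta<\min(\beta,1-\beta)$, choose $x_\pm$ with $S(x_\pm)=\beta\pm\eta$. Then $x_-\le q_{G,n}(\beta)\le x_+$ with probability tending to one. By Theorem 3.2, every limit point of $P(\sqrt n\|G_n-G\|_\infty\le q_{G,n}(\beta))$ lies in $[\beta-\eta,\beta+\eta]$. Letting $\eta\downarrow0$ proves (ii).

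For (i), replace $d_n,d_n^\dagger,W$ by $Jd_n,Jd_n^\dagger,JW$ in $\xi_n$ and its limit, and use $L_H$, (4.3) and (4.8) in place of $L_G$, (4.4) and (4.7). The Giné–Zinn theorem applies because the functions $y\mapsto y\wedge t$ form a Donsker class, by Section 4.3, with square-integrable envelope $y$. The bound on $E\|d_n^\dagger\|_1$ and the rest of the argument are unchanged. □

## References

Asanjarani, A., Nazarathy, Y. and Taylor, P. (2021). A survey of parameter and state estimation in queues, *Queueing Syst.*, **97**, 39–80.

Bingham, N. H. and Pitts, S. M. (1999). Non-parametric estimation for the $M/G/\infty$ queue, *Ann. Inst. Statist. Math.*, **51**, 71–97.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, New York.

Giné, E. and Zinn, J. (1990). Bootstrapping general empirical measures, *Ann. Probab.*, **18**, 851–869.

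Goldenshluger, A. (2016). Nonparametric estimation of the service time distribution in the $M/G/\infty$ queue, *Adv. in Appl. Probab.*, **48**, 1117–1138.

Gripenberg, G., Londen, S.-O. and Staffans, O. (1990). *Volterra Integral and Functional Equations*, Cambridge University Press, Cambridge.

Grübel, R. and Pitts, S. M. (1993). Nonparametric estimation in renewal theory I: the empirical renewal function, *Ann. Statist.*, **21**, 1431–1451.

Hall, P. (1988). *Introduction to the Theory of Coverage Processes*, Wiley, New York.

Hall, P. and Park, J. (2004). Nonparametric inference about service time distribution from indirect measurements, *J. Roy. Statist. Soc. Ser. B*, **66**, 861–875.

Harel, M., O'Cinneide, C. A. and Schneider, H. (1995). Asymptotics of the sample renewal function, *J. Math. Anal. Appl.*, **189**, 240–255.

Kingman, J. F. C. (1972). *Regenerative Phenomena*, Wiley, London.

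Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing, *Ann. Probab.*, **15**, 897–919.

Politis, K. and Pitts, S. M. (2000). Nonparametric estimation in renewal theory II: solutions of renewal-type equations, *Ann. Statist.*, **28**, 88–115.

Tsirel'son, B. S. (1975). The density of the distribution of the maximum of a Gaussian process, *Teor. Veroyatnost. i Primenen.*, **20**, 865–873.

van der Vaart, A. W. (1998). *Asymptotic Statistics*, Cambridge University Press, Cambridge.
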